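\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newenvironment{proof}{\noindent{\bf Proof}~}{\hfill$\Box$\medskip}

\begin{document}

\parskip 2pt

\title{Meta-stable contract networks from minimal covers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We deal with a finite hypergraph whose vertices are \emph{agents} and whose edges are \emph{contracts}, each agent having a choice function on its own contracts. Danilov and Karzanov showed that a \emph{meta-stable} system of contracts exists whenever the choice functions are non-empty-valued and path independent. Their proof goes through linear orders, a theorem on compromise and Kakutani's fixed point theorem.

We give a direct proof of a dozen lines: cover the contracts by lower sets of the agents in a minimal way, and let every agent choose from its set. The argument needs only non-empty-valuedness and substitutability, and it finds a meta-stable system in a linear number of evaluations of the choice functions. We also give a short proof of the other main result of Danilov and Karzanov, which reduces stability under path independent choice functions to stability under weak orders, and we show that this reduction is bijective on stable systems.
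\end{abstract}

\section{Introduction}

A joint undertaking, be it a marriage, a job or a consortium, needs the consent of everybody involved. One calls such undertakings \emph{contracts}, and the parties to them \emph{agents}. A system of contracts is \emph{stable} when nobody wishes to drop a signed contract and no unsigned contract attracts all of its parties. This notion goes back to Gale and Shapley~\cite{GS}. In two-sided markets stable systems exist for a wide class of preferences, described by substitutable choice functions; see Kelso and Crawford~\cite{KC} and Fleiner~\cite{F}. Outside the two-sided case they may be absent, already for three roommates.

Danilov and Karzanov~\cite{DK} studied contracts with any number of parties, under path independent choice functions, and obtained two main results. One reduces the stability problem to the case where preferences are weak orders. The other, our principal subject, concerns a relaxation of stability that they call \emph{meta-stability}: if the choice functions are non-empty-valued, then a meta-stable system exists. The only earlier proof known to us is theirs. It replaces the choice functions by linear orders, adds dummy contracts, passes to utilities, and then obtains a `compromise' utility vector from Kakutani's theorem (Scarf's lemma is named there as an alternative).

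It turns out that all of these steps can be dropped. Suppose that every contract is put in the charge of at least one of its parties, and that an agent in charge of a contract is also in charge of all the contracts it finds worse. Make this arrangement minimal. Then the contracts that the agents choose from those in their charge form a meta-stable system (Theorem~\ref{th:main}). The verification uses nothing but the definitions, and substitutability suffices in place of path independence. The theorem on compromise becomes a corollary.

The argument has relatives. The two conditions that define a compromise vector are essentially those defining an \emph{aspiration} of a cooperative game~\cite{B,BZ}, and adjusting demands one player at a time is a familiar way to reach aspirations; see e.g.~\cite{MP}. Our minimal cover can be viewed as an ordinal version of that idea which needs neither utilities nor complete preferences. In two-sided markets, pairs of sets covering all contracts appear in~\cite{F}, and proofs of stability by an extremal choice are surveyed in~\cite{D}.

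We also reprove the reduction theorem (Theorem~\ref{th:red}). Here the idea of splitting agents along the Aizerman--Malishevski decomposition~\cite{AM} is that of~\cite{DK}. We split all agents at once, so that the induction and the case analysis give way to a single exchange lemma, and the surjection obtained in~\cite{DK} becomes a bijection. For many-to-one markets, Neme and Oviedo~\cite{NO} derived a bijection from the same decomposition, using a modified notion of stability.

No result of~\cite{DK} is used below. Sections~4 and~5, which contain the existence theorem, are independent of Section~3 and of the appendixes.


\section{Basic definitions and settings}

We keep the model and notation of~\cite{DK}. The sets $I$ of \emph{agents} and $C$ of \emph{contracts} are finite. A contract $c$ has a nonempty set $P(c)\subseteq I$ of \emph{participants}, and is \emph{autarkic} if $|P(c)|=1$. Different contracts may have the same participants. A \emph{system} (or \emph{network}) is a subset $S\subseteq C$, and we put $S(i):=\{s\in S\colon i\in P(s)\}$. We abbreviate $A\cup\{a\}$ and $A-\{a\}$ to $A\cup a$ and $A-a$.

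A \emph{choice function} (CF) on a finite set $X$ assigns to each $A\subseteq X$ a subset $f(A)\subseteq A$. It is called
\begin{itemize}
\item \emph{non-empty-valued} if $f(A)\ne\emptyset$ whenever $A\ne\emptyset$;
\item \emph{hereditary} (or substitutable) if $f(B)\cap A\subseteq f(A)$ whenever $A\subseteq B$;
\item \emph{path independent}, or a \emph{Plott function}~\cite{P}, if $f(A\cup B)=f(f(A)\cup B)$ for all $A,B$.
\end{itemize}
Every Plott function is hereditary, since for $A\subseteq B$ we have
$$
f(B)=f(f(A)\cup(B-A))\subseteq f(A)\cup (B-A).
$$

\noindent\textbf{Example 1.} A \emph{weak order} (a complete transitive relation) on $X$ gives a non-empty-valued Plott function, which selects all the best elements of $A$.\medskip

\noindent\textbf{Example 2.} Let $X=\{a,b,c\}$, $f(X)=\{a\}$, and $f(A)=A$ for $A\ne X$. This CF is non-empty-valued and hereditary. It is not a Plott function, since $f(f(X)\cup b)\ne f(X)$.\medskip

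An \emph{equipment} of the hypergraph $(I,C)$ consists of a CF $f_i$ on $C(i)$ for each $i\in I$. A contract $c\in C(i)$ is \emph{desirable} for $i$ at $S$ if $c\in f_i(S(i)\cup c)$. Let $\Delta(S)$ be the set of contracts desirable at $S$ for all their participants.\medskip

\noindent\textbf{Definition.} A system $S$ is \emph{stable} if $S=\Delta(S)$.\medskip

\noindent The inclusion $S\subseteq\Delta(S)$ says that $f_i(S(i))=S(i)$ for all $i$, and the opposite inclusion says that no contract outside $S$ blocks $S$. These are exactly the axioms \textbf{S0} and \textbf{S*} of~\cite{DK}; the fixed point form is as in~\cite{D}.


\section{The reduction theorem}

By a \emph{homomorphism} $\pi\colon(I',C')\to(I,C)$ we mean a pair of maps $I'\to I$ and $C'\to C$ such that $P(t)$ is mapped bijectively onto $P(\pi(t))$ for every $t\in C'$. The following statement includes Theorem~3.1 of~\cite{DK}.

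\begin{theorem}\label{th:red}
Let $(I,C)$ be equipped with Plott functions. There are a finite hypergraph $(I',C')$ equipped with weak orders and a homomorphism $\pi\colon(I',C')\to(I,C)$ such that $T\mapsto\pi(T)$ is a bijection from the stable systems in $C'$ to the stable systems in $C$.
\end{theorem}

First we get rid of empty values. If $f_i(\{c\})=\emptyset$ for some $i\in P(c)$, then by heredity $c$ belongs to no set $\Delta(S)$. So deleting all such contracts does not change the stable systems. After the deletion each $f_i$ is non-empty-valued: if $a\in A$ and $f_i(A)=\emptyset$, then $f_i(\{a\})=f_i(f_i(A)\cup a)=f_i(A)=\emptyset$, which is now impossible.

By the Aizerman--Malishevski theorem (proved in Appendix~B), each agent $i$ has a nonempty finite family of linear orders $\le_v$ on $C(i)$, $v\in V_i$, such that
\begin{equation}\label{eq:AM}
f_i(A)=\{\max\nolimits_v A\colon v\in V_i\}\qquad\text{for all nonempty } A\subseteq C(i).
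\end{equation}

\emph{Construction of $(I',C')$.} Let $I'$ be the disjoint union of the sets $V_i$. A \emph{lift} of $c\in C$ is a pair $(c,(v_i)_{i\in P(c)})$ with $v_i\in V_i$; its participants are the $v_i$. Let $C'$ consist of all lifts of all contracts. The map $\pi$ sends $V_i$ to $i$, and each lift of $c$ to $c$. An agent $v\in I'$ ranks its contracts by comparing their images in $\le_v$, which is a weak order on $C'(v)$. Thus, for $T\subseteq C'$ and $b\in C'(v)$,
\begin{equation}\label{eq:des}
b \text{ is desirable for } v \text{ at } T\iff \pi(b)\ge_v\pi(t)\ \text{ for all } t\in T(v).
\end{equation}

For $S\subseteq C$, let $L(S)$ be the set of lifts $(c,(v_i))$ such that $c\ge_{v_i}s$ for all $i\in P(c)$ and $s\in S(i)$. By~\eqref{eq:AM}, a suitable $v_i$ exists precisely when $c$ is desirable for $i$ at $S$. Since the $v_i$ are selected independently,
\begin{equation}\label{eq:piL}
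\pi(L(S))=\Delta(S).
\end{equation}

\begin{lemma}\label{lm:ex}
Let $T\subseteq C'$ and $S=\pi(T)$. If $T$ is stable, or if $T=L(S)$, then $\Delta(T)=L(S)$.
\end{lemma}

\begin{proof}
Let $v\in V_i$; then $\pi(T(v))\subseteq S(i)$. It suffices to show that if $S(i)\neq\emptyset$, then $m:=\max_v S(i)$ has a lift in $T(v)$. Indeed, the right side of~\eqref{eq:des} then becomes `$\pi(b)\ge_v s$ for all $s\in S(i)$', which is the condition in the definition of $L(S)$.

Take a lift $t\in T$ of $m$, and form the lift $t^*$ by replacing its participant from $V_i$ with $v$. If $T$ is stable, then by~\eqref{eq:des} $t^*$ is desirable at $T$ for $v$, because $m=\max_vS(i)$, and for its other participants, because $t$ is. Hence $t^*\in\Delta(T)=T$. If $T=L(S)$, then $t^*$ satisfies the inequalities defining $L(S)$ for the same two reasons, and again $t^*\in T$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th:red}.} Let $T$ be stable and $S=\pi(T)$. The lemma gives $T=\Delta(T)=L(S)$, so $S=\pi(L(S))=\Delta(S)$ by~\eqref{eq:piL}. Thus $S$ is stable and determines $T$. Conversely, let $S$ be stable and $T=L(S)$. Then $\pi(T)=\Delta(S)=S$ by~\eqref{eq:piL}, and the lemma gives $\Delta(T)=L(S)=T$. \hfill$\Box$


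\section{Meta-stable contract networks}

From now on the CFs are non-empty-valued. For $a,d\in C(i)$, write
$$
a\prec_i d\quad\text{if}\quad a\notin f_i(\{a,d\}),
$$
and say that $a$ is \emph{worse} than $d$ for $i$.\medskip

\noindent\textbf{Definition} (\cite{DK}). A contract $d\in C$ \emph{dominates} a system $S$ if for every $i\in P(d)$ either $S(i)=\emptyset$, or $a\prec_i d$ for some $a\in S(i)$. A system is \emph{meta-stable} if no contract dominates it.\medskip

So each agent measures an offer against the worst of the contracts it holds. For non-empty-valued Plott functions, every stable system is meta-stable \cite[Proposition~4.1]{DK}. We mention this only as motivation.


\section{Existence of meta-stable contract systems}

Since Plott functions are hereditary, the next statement includes Theorem~5.1 of~\cite{DK}.

\begin{theorem}\label{th:main}
If all $f_i$ are non-empty-valued and hereditary, then there is a meta-stable system.
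\end{theorem}

\begin{proof}
Heredity, applied to $\{a,d\}\subseteq D$, shows that
\begin{equation}\label{eq:top}
\text{a contract in $f_i(D)$ is not worse for $i$ than any $d\in D$.}
\end{equation}
Call $D\subseteq C(i)$ a \emph{lower set} of $i$ if $a\prec_i d$ and $d\in D$ imply $a\in D$. By~\eqref{eq:top}, a lower set $D$ remains lower when an element of $f_i(D)$ is deleted.

A \emph{cover} is a family $(D_i)_{i\in I}$, where $D_i$ is a lower set of $i$, whose union is $C$. For instance, $(C(i))_{i\in I}$ is a cover. Take a cover with $\sum_i|D_i|$ minimum. Then
\begin{equation}\label{eq:own}
f_j(D_j)\cap D_i=\emptyset\qquad\text{for } j\ne i,
\end{equation}
since a common element could be deleted from $D_j$, leaving a smaller cover. We claim that
$$
S:=\bigcup_{j\in I}f_j(D_j)
$$
is meta-stable. Given $d\in C$, pick $i$ with $d\in D_i$. Then $i\in P(d)$, and $S(i)\supseteq f_i(D_i)\ne\emptyset$. Suppose that $a\prec_i d$ for some $a\in S(i)$. As $D_i$ is a lower set, $a\in D_i$. Then $a\in f_i(D_i)$ by~\eqref{eq:own}, contrary to~\eqref{eq:top}. So $d$ does not dominate $S$.
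\end{proof}

Minimality was needed only to get~\eqref{eq:own}, and one pass through the agents achieves the same.

\begin{corollary}\label{cor:alg}
For non-empty-valued hereditary CFs, a meta-stable system can be found with at most $|I|+\sum_{c\in C}(|P(c)|-1)$ evaluations of the CFs.
\end{corollary}

\begin{proof}
Start with $D_i=C(i)$ for all $i$, and treat the agents in any order. In the turn of $j$, as long as $f_j(D_j)$ contains a contract lying in some other $D_i$, delete one such contract from $D_j$. The family remains a cover. When the turn ends, \eqref{eq:own} holds for this $j$, and it persists because $D_j$ is not touched again while the other sets only shrink. Every evaluation leads to a deletion or ends a turn, and a contract $c$ is deleted at most $|P(c)|-1$ times.
\end{proof}

Let us try this on the three-agent example of~\cite{DK}, which has no stable system. The contracts are the autarkic ones $a_1,a_2,a_3$ and the pairs $c_{12},c_{23},c_{31}$, with the linear preferences
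$$
a_1\prec_1c_{31}\prec_1c_{12},\qquad a_2\prec_2c_{12}\prec_2c_{23},\qquad a_3\prec_3c_{23}\prec_3c_{31}.
$$
Agent 1 deletes $c_{12}$ and $c_{31}$, agent 2 deletes $c_{23}$, and agent 3 deletes nothing. The outcome is the meta-stable system $\{a_1,c_{12},c_{31}\}$. It stays meta-stable without $a_1$, so a minimal cover need not give a minimal system.\medskip

\noindent\textbf{Remark.} In Theorem~\ref{th:main}, heredity can be weakened to the acyclicity of the relations $\prec_i$. Indeed, the choice of all $\prec_i$-maximal elements is then a non-empty-valued hereditary CF with the same relation $\prec_i$. Acyclicity cannot be omitted: if there is just one agent and its contracts form a $\prec$-cycle, then every system is dominated.


\section*{Appendixes}

\appendix

\section{Theorem on compromise}

In~\cite{DK} the following statement is deduced from Kakutani's theorem and used to construct meta-stable systems. For us it is a consequence of their existence. In view of the literature on aspirations quoted in the Introduction, we claim no novelty for it.

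\begin{corollary}
Let every agent $i$ have a utility function $u_i\colon C(i)\to\mathbb R$ and an autarkic contract. Then there is $x\colon I\to\mathbb R$ such that:

1) every $c\in C$ has a participant $i$ with $u_i(c)\le x(i)$;

2) every $i\in I$ has a contract $c\in C(i)$ with $u_j(c)\ge x(j)$ for all $j\in P(c)$.
\end{corollary}

\begin{proof}
Let $S$ be meta-stable for the weak orders given by the $u_i$. Each $S(i)$ is nonempty, as otherwise an autarkic contract of $i$ would dominate $S$. Put $x(i):=\min\{u_i(s)\colon s\in S(i)\}$. Then 1) says that $c$ does not dominate $S$, and 2) holds for any $c\in S(i)$.
\end{proof}


\section{Plott choice functions}

For completeness we recall the standard proof of~\eqref{eq:AM}, which is needed only in Section~3.

\begin{theorem}[Aizerman and Malishevski~\cite{AM}]
For a non-empty-valued Plott function $f$ on a finite set $X$, there is a nonempty set $V$ of linear orders on $X$ such that $f(A)=\{\max_vA\colon v\in V\}$ for every nonempty $A\subseteq X$.
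\end{theorem}

\begin{proof}
List the elements of $X$ from best to worst, always taking the next one from $f(R)$, where $R$ is the set of elements not yet listed. Let $V$ consist of all orders obtainable in this way. When the first element of $A$ is listed we still have $A\subseteq R$, so this element lies in $f(A)$ by heredity.

Conversely, let $a\in f(A)$. As long as $f(R)\not\subseteq A$, take the next element from $f(R)-A$. Eventually $f(R)\subseteq A\subseteq R$, and then $f(R)=f(R\cup A)=f(f(R)\cup A)=f(A)$. Take $a$ next, and complete the list by the general rule. In the resulting order $a$ is the best element of $A$.
\end{proof}

\end{document}
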